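# OSCILLATION SUMS, GENERALIZED VARIATION AND DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Dudley proved that balls for the $p$-variation, $p<2$, are uniform Donsker classes on the line. Here the Donsker property is characterized for every law $P$ on the line and every class defined by a bounded, monotone constraint on absolute increments over nonoverlapping intervals. Such a class is $P$-Donsker if and only if it is $P$-pregaussian, and if and only if the series $\sum_I|I|^{1/2}\operatorname{osc}(f\circ Q,I)$ converges uniformly over the class, where $I$ runs over dyadic intervals and $Q$ is the quantile function of $P$. If no atom has mass above $1/2$, the partial sums determine the expected supremum of the empirical process within absolute constant factors, for every sample size. Exact conditions for the uniform Donsker property follow for the variations of Young, Chanturiya and Waterman. For a law with masses $p_i>0$ at the positive integers, a ball for the 2-variation is a Donsker class if and only if $\sum p_i^{1/2}\xi_i$ converges almost surely for every orthonormal sequence $(\xi_i)$.

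*AMS* 2020 *subject classifications.* Primary 60F17, 62G30; secondary 26A45, 42C15.

*Key words and phrases.* Empirical process, $p$-variation, Waterman variation, orthogonal series.

## 1. Introduction.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R$, let $P_n$ be the empirical measures, and put $\nu_n:=n^{1/2}(P_n-P)$. A class $\mathscr F$ of functions is *$P$-Donsker* if $\nu_n$ converges in law, for the norm $\|\nu\|_{\mathscr F}:=\sup_{f\in\mathscr F}|\nu(f)|$, to a tight Gaussian process $G_P$. It is *$P$-pregaussian* if $G_P$ has a version whose paths on $\mathscr F$ are bounded and uniformly continuous for the pseudometric $\operatorname{Var}_P(f-g)^{1/2}$. A *universal* Donsker class is one which is $P$-Donsker for all $P$.

Let $\mathscr F_{p,M}$ be the class of functions $f$ with $\sum_i|f(y_i)-f(x_i)|^p\le M$ for all finite families of nonoverlapping intervals $[x_i,y_i]$. Dudley (1992), Theorems 2.1 and 2.2, showed that for $p<2$ this is a universal, and in fact a uniform, Donsker class. His proof verifies the entropy condition of Pollard (1982). He records Pisier's observation that the corresponding moment bound follows from work of Pisier and Xu (1987) and Xu on interpolation spaces.

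Later work gave sharp results on the $p$-variation of the empirical distribution function itself [Qian (1998), Huang and Dudley (2001)]. Young's inequality, which links those results to classes of functions, has also been refined [see Dudley and Norvaiša (2011) and Łochowski (2014)]. On the related Besov classes, see Nickl (2006). Necessary and sufficient conditions on $P$ are known for Lipschitz classes [Giné and Zinn (1986)], and for the class of all subsets of a countable set, by a theorem of Borisov and Durst [Dudley (1999), Section 7.3]. I know of no earlier characterization of the kinds of variation for which Dudley's theorem holds, or of the laws for which $\mathscr F_{p,M}$ is a Donsker class when $2\le p<\infty$.

This paper answers both questions by one theorem. The condition $\sum s_i^p\le M$ on the absolute increments $s_i$ is replaced by any condition which bounds the $s_i$, ignores zero terms, and is preserved when the $s_i$ are decreased. No convexity or symmetry is assumed. For each such class and each $P$, the Donsker and pregaussian properties are both equivalent to uniform convergence of a series of oscillations (Theorem 2.1). The same series gives the order of $E^*\|\nu_n\|_{\mathscr F}$ for all $n$, up to an additive term which is needed only if $P$ has an atom of mass above $1/2$ (Theorem 2.2).

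In an entropy integral one takes the worst case over the class at each scale, and then sums over the scales. Here the sum is taken first, for each function separately. This matters even for classical examples. The ball for Waterman's variation with nonincreasing weights $w_k>0$ will be shown to be a uniform Donsker class if and only if
$$\sum_k(w_1+\cdots+w_k)^{-2}<\infty,$$
which can hold while the entropy integral diverges.

Several of the tools have earlier sources. The upper bound counts subtrees of the dyadic tree, as is done in tree approximation [e.g., Cohen, Dahmen, Daubechies and DeVore (2001)]. The lower bound uses bump functions with signs fitted to the sample, an idea which goes back to Bakhvalov and was used on many scales at once by Dudley (1982). The bumps will be built on subdivisions of an arc into pieces of comparable diameter. Such subdivisions appear in Herron and Meyer (2012), and Freeman and Gartland (2022) use them to study Lipschitz functions on arcs.

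Section 2 states the main theorems, proves the upper bounds and treats uniformity in $P$. Section 3 proves the lower bounds. Section 4 evaluates the criterion for three classical kinds of variation. Section 5 treats $p$-variation for individual laws and its connection with orthogonal series.

## 2. Variation classes and Donsker classes.

DEFINITION. A *constraint* is a nonempty set $K$ of finite sequences of nonnegative numbers such that:

(i) a member of $K$ remains in $K$ if some of its terms are decreased;

(ii) membership in $K$ is unaffected by inserting or deleting zero terms;

(iii) the supremum $D(K)$ of all terms of members of $K$ is finite.

The *variation class* $\mathscr V(K)$ consists of the Borel functions $f$ on $\mathbb R$ such that
$$(|f(y_i)-f(x_i)|)_{i=1}^k\in K\quad\text{whenever }x_1\le y_1\le x_2\le\cdots\le x_k\le y_k.$$

Each $\mathscr F_{p,M}$ is a variation class. So are the classes in Section 4, balls for the variation of Schramm (1985), and arbitrary intersections of variation classes. A variation class contains the constants, and with $f$ it contains $f\circ h$ for every nondecreasing $h\colon\mathbb R\to\mathbb R$.

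Let $P$ have distribution function $F$ and quantile function $Q(u):=\inf\{x\colon F(x)\ge u\}$, $0<u<1$. Let $\mathscr D_j$ be the set of *open* intervals $](k-1)2^{-j},k2^{-j}[$, $1\le k\le2^j$, called the dyadic intervals of level $j$. Write $|I|$ for length and $\operatorname{osc}(\varphi,I):=\sup_I\varphi-\inf_I\varphi$. For bounded $f$ put
$$A_j(f,P):=\sum_{I\in\mathscr D_j}\operatorname{osc}(f\circ Q,I),\qquad S_L(f,P):=\sum_{j=0}^L2^{-j/2}A_j(f,P).$$
Let $L(n):=\lfloor\log_2n\rfloor$. The main results are as follows.

THEOREM 2.1. *For any variation class $\mathscr V$ and any law $P$ on $\mathbb R$, the following are equivalent:*

(a) *$\mathscr V$ is $P$-Donsker;*

(b) *$\mathscr V$ is $P$-pregaussian;*

(c) $\displaystyle\lim_{l\to\infty}\ \sup_{f\in\mathscr V}\ \sum_{j\ge l}2^{-j/2}A_j(f,P)=0.$

THEOREM 2.2. *There is an absolute constant $c>0$ such that for every variation class $\mathscr V=\mathscr V(K)$, every law $P$ on $\mathbb R$ and every $n$,*
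$$c\sup_{f\in\mathscr V}S_{L(n)}(f,P)-D(K)\le E^*\|\nu_n\|_{\mathscr V}\le64\sup_{f\in\mathscr V}S_{L(n)}(f,P).$$
*If $P$ has no atom of mass greater than $1/2$, the term $D(K)$ can be omitted.*

Let $\lambda$ be Lebesgue measure on $]0,1[$. Let $U_1,U_2,\dots$ be the coordinates of a product of copies of $\lambda$, with empirical measures $\lambda_n$ and empirical processes $\alpha_n$. We take $X_i=Q(U_i)$, so that $\nu_n(f)=\alpha_n(f\circ Q)$.

This representation does not change outer probabilities or outer expectations $E^*$. Indeed, if a Borel set in $]0,1[^n$ contains the preimage of a set $A\subset\mathbb R^n$, then the image of its complement is disjoint from $A$ and is analytic, hence universally measurable.

The upper bounds come from one inequality which holds for all functions at once.

PROPOSITION 2.3. *For each $n$ there is a random variable $Z_n$ with $EZ_n\le64$ such that almost surely, for all laws $P$ and all bounded Borel functions $f$,*
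$$|\alpha_n(f\circ Q)|\le Z_nS_{L(n)}(f,P).$$

PROOF. Let $L:=L(n)$. Discard the null event that some $U_i$ is a dyadic rational. A *tree* will be a finite nonempty set $\mathscr T$ of dyadic intervals which contains every dyadic interval including one of its members. Its *depth* is the largest level of a member. The number of trees with $k$ members is the $k$th Catalan number, which is at most $4^k$.

Let $I_-$ and $I_+$ be the halves of $I$, and put $b(I):=|\alpha_n(I_-)|+|\alpha_n(I_+)|$. Define
$$Y_n:=\max_{0\le j\le L}\ \max_{\mathscr T\text{ of depth }j}\ \frac{2^{j/2}}{\operatorname{card}\mathscr T}\sum_{I\in\mathscr T\cap\mathscr D_j}b(I).$$
For a tree of depth $j$ with $k$ members, the last sum is the maximum of $\alpha_n(h)$ over at most $4^k$ functions $h$, obtained by choosing a sign on each half. These satisfy $|h|\le1$ and $\int h^2\,d\lambda\le k2^{-j}$. By Bernstein's inequality, for each such $h$ and $t\ge1$, with probability at least $1-e^{-kt}$ we have
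$$\alpha_n(h)\le(2k2^{-j}\cdot kt)^{1/2}+\frac{2kt}{3n^{1/2}}\le3tk2^{-j/2},$$
since $2^j\le n$. Thus for $t\ge\log32$,
$$\Pr(Y_n>3t)\le\sum_{k\ge1}16^ke^{-kt}\le32e^{-t}.$$
So $EY_n\le3(1+\log32)<14$. Put $Z_n:=4(Y_n+2)$.

Now let $\varphi:=f\circ Q$, $a_I:=\operatorname{osc}(\varphi,I)$ and $A_j:=A_j(f,P)$. For $j\le L$ and $\varepsilon>0$, the intervals of level at most $j$ with $a_I>\varepsilon$ form a tree, if there are any. Apply the definition of $Y_n$ to this tree when it has depth $j$, and integrate over $\varepsilon$. This gives
$$\sum_{I\in\mathscr D_j}a_Ib(I)\le Y_n2^{-j/2}\sum_{i\le j}A_i.\tag{2.1}$$

Let $\varphi_j$ be equal on each $I\in\mathscr D_j$ to the mean of $\varphi$ over $I$. On each half of $I$, the function $\varphi_{j+1}-\varphi_j$ is a constant of absolute value at most $a_I$. So $|\alpha_n(\varphi_{j+1}-\varphi_j)|$ is at most the left side of (2.1).

The remainder $\varphi-\varphi_L$ has mean 0 and is bounded in absolute value by $a_I$ on $I\in\mathscr D_L$. Since $n<2^{L+1}$,
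$$|\alpha_n(\varphi-\varphi_L)|\le n^{1/2}\sum_{I\in\mathscr D_L}a_I\lambda_n(I)\le\sum_{I\in\mathscr D_L}a_Ib(I)+2\cdot2^{-L/2}A_L.$$
Adding these bounds, we get for $0\le l\le L$
$$|\alpha_n(\varphi-\varphi_l)|\le(Y_n+2)\sum_{j=l}^L2^{-j/2}\sum_{i\le j}A_i\le Z_n\sum_{i=0}^L2^{-\max(i,l)/2}A_i.\tag{2.2}$$
As $\varphi_0$ is constant, the case $l=0$ is the assertion. □

The upper bound in Theorem 2.2 follows at once.

PROOF THAT (c) IMPLIES (a). Let $\mathscr V=\mathscr V(K)$ and
$$\tau_l:=\sup_{f\in\mathscr V}\sum_{i\ge0}2^{-\max(i,l)/2}A_i(f,P).$$
Since $A_i(f,P)\le2^iD(K)$, we have for $k\le l$
$$\tau_l\le2^{k-l/2}D(K)+\sup_{f\in\mathscr V}\sum_{i\ge k}2^{-i/2}A_i(f,P).$$
Letting $l$ and then $k$ tend to infinity shows that $\tau_l\to0$.

Fix $l$ and $\eta>0$. As $f$ ranges over $\mathscr V$, the functions $\varphi_l-\varphi_0$ form a bounded set in a finite-dimensional space. So $\mathscr V$ has a finite partition such that, within each part, these functions differ uniformly by at most $\eta2^{-l/2}$. By (2.2), for $n\ge2^l$ and $f,g$ in the same part,
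$$|\nu_n(f-g)|\le2Z_n\tau_l+\eta2^{-l/2}\sum_{I\in\mathscr D_l}|\alpha_n(I)|.$$
The right side is measurable, does not depend on $f$ or $g$, and has expectation at most $128\tau_l+\eta$.

Thus there are finite partitions within whose parts the oscillation of $\nu_n$ is asymptotically as small as desired in outer probability. Together with convergence of the finite-dimensional laws, this implies convergence in law to a tight limit [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. □

This proof applies to any class of Borel functions with uniformly bounded oscillations which satisfies (c). That (a) implies (b) is standard. The remaining parts of Theorems 2.1 and 2.2 will be proved in Section 3.

Next consider uniformity in $P$. In the terminology of Dudley (1992), $\mathscr F$ is a *dominated uniform Donsker class* if it is $P_0$-Donsker for some $P_0$, and every law is the image of $P_0$ under a measurable map $h$ with $\mathscr F\circ h\subset\mathscr F$.

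THEOREM 2.4. *For a variation class $\mathscr V$, the following are equivalent:*

(a) *$\mathscr V$ is a dominated uniform Donsker class;*

(b) *$\mathscr V$ is a universal Donsker class;*

(c) *$\mathscr V$ is pregaussian for some law without atoms;*

(d) *condition* (c) *of Theorem* 2.1 *holds for $P=\lambda$.*

PROOF. Let $P_0$ have a continuous distribution function $F_0$ and quantile function $Q_0$, so that $F_0(Q_0(u))=u$. For any law $P$ and $0<\varepsilon<1/2$, let
$$h_\varepsilon:=Q\circ\min(1-\varepsilon,\max(\varepsilon,F_0)).$$
If $f\in\mathscr V$, then $f\circ h_\varepsilon\in\mathscr V$, and $f\circ h_\varepsilon\circ Q_0=f\circ Q$ on $[\varepsilon,1-\varepsilon]$. Hence
$$A_j(f,P)\le\liminf_{\varepsilon\downarrow0}A_j(f\circ h_\varepsilon,P_0).$$
By Fatou's lemma, condition (c) of Theorem 2.1 for $P_0$ implies the same condition for $P$. So (b), (c) and (d) are equivalent by that theorem.

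If (b) holds, take $P_0$ to be the standard normal law and $h:=Q\circ F_0$, which is nondecreasing on $\mathbb R$. This gives (a). Finally, (a) implies (b) by the continuous mapping theorem, applied to the contraction taking $z\in\ell^\infty(\mathscr V)$ to $f\mapsto z(f\circ h)$. □

For $f\in\mathscr F_{p,M}$ and $p\ge1$, Hölder's inequality gives $A_j(f,P)\le M^{1/p}2^{j(1-1/p)}$. So for $p<2$ the series is dominated by a convergent geometric series, and Dudley's theorems follow.

## 3. Lower bounds by way of Lipschitz classes.

A *gauge* on a compact interval $H$ will be a nonnegative function $a$ of closed subintervals $[x,y]$ which is continuous in $(x,y)$, vanishes for $x=y$, is nondecreasing under inclusion, and satisfies
$$a([x,z])\le a([x,y])+a([y,z]),\qquad x\le y\le z.$$
Let $\operatorname{Lip}(a)$ be the set of functions $g$ on $H$ with $|g(y)-g(x)|\le a([x,y])$ for all $x\le y$.

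LEMMA 3.1. *Let $a$ be a gauge on $H$ and let $q$ be a nondecreasing function from $]0,1[$ into $H$. For each dyadic interval $I$, let*
$$a_I:=\sup\{a([q(u),q(v)])\colon u,v\in I,\ u\le v\}.$$
*Then for each $L$ there is a finite set $\mathscr G\subset\operatorname{Lip}(a)$ such that for all $n\ge2^L$,*
$$\sum_{j=0}^L2^{-j/2}\sum_{I\in\mathscr D_j}a_I\le C\Big(a(H)+E\max_{g\in\mathscr G}|\alpha_n(g\circ q)|\Big),\tag{3.1}$$
*where $C$ is an absolute constant.*

PROOF. The case $a(H)=0$ is trivial, so by scaling let $a(H)=1$. Put $\rho:=1/16$, and choose $N\ge1$ with $2\rho^N\sum_{j\le L}2^{j/2}\le1$.

*Step* 1: *Subdivision.* We construct successive subdivisions $\pi_0:=\{H\},\pi_1,\dots,\pi_N$ of $H$ into finitely many nonoverlapping closed intervals, called cells, with
$$\rho^m\le a(B)\le2\rho^m,\qquad B\in\pi_m.\tag{3.2}$$
Given $B\in\pi_m$, cut off intervals of gauge exactly $\rho^{m+1}$ from its left end, for as long as the part that remains has gauge greater than $2\rho^{m+1}$. The process stops by uniform continuity of $a$. By subadditivity, the last part has gauge greater than $\rho^{m+1}$. The pieces are the *children* of $B$.

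Let $s(B)$ be the sum of the gauges of the children, so that $s(B)\ge a(B)$. Call $B$ *rough* if $s(B)\ge2a(B)$. Call a cell *selected* if its parent is rough and it is neither the first nor the last child. By (3.2), a cell which is not rough has at most $4/\rho=64$ children. So every cell has at most 64 children which are not selected.

Put $\theta(H):=1$, and $\theta(B'):=\theta(B)a(B)/s(B)$ for each child $B'$ of $B$. Then $\theta(B')\le\theta(B)$, and $\theta(B')\le\theta(B)/2$ if $B$ is rough. Define a nonatomic measure $\mu$ on $H$ by setting $\mu([l,x]):=\theta(B)a([l,x])$ for $x\in B=[l,r]\in\pi_N$. The numbers $\theta(B)a(B)$ add over children, so $\mu(B)=\theta(B)a(B)$ for every cell. By subadditivity,
$$\mu([x,y])\le\theta(B)a([x,y]),\qquad[x,y]\subset B\in\pi_N.\tag{3.3}$$

*Step* 2: *Lipschitz functions with free signs.* For a selected cell $B$, with adjacent siblings $B^-$ on the left and $B^+$ on the right, let
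$$\psi_B(x):=\frac{\mu(B^-\cap\,]-\infty,x])}{\mu(B^-)}-\frac{\mu(B^+\cap\,]-\infty,x])}{\mu(B^+)}.$$
Then $0\le\psi_B\le1$, and $\psi_B=1$ on $B$. The sum of the $\psi_B$ over the selected cells of any one $\pi_m$ is at most 3. For arbitrary signs $\epsilon_B$, put
$$g_m:=\rho^m\sum_{B\in\pi_m,\ B\text{ selected}}\epsilon_B\psi_B,\qquad g:=\sum_{m=1}^Ng_m.$$
It will be shown that $g/272\in\operatorname{Lip}(a)$.

On a cell $B\in\pi_m$, the function $g_m$ is constant unless the parent of $B$ is rough. In any case at most two of its terms vary on $B$. So for $[x,y]\subset B$,
$$|g_m(y)-g_m(x)|\le2\rho^m\mu([x,y])/\mu(B)\le2\mu([x,y])/\theta(B).$$
Along a decreasing chain of cells, $1/\theta$ is nondecreasing, and it at least doubles at each cell with a rough parent. Summing a geometric series, we get
$$\sum_{m=1}^k|g_m(y)-g_m(x)|\le4\mu([x,y])/\theta(B),\qquad[x,y]\subset B\in\pi_k.\tag{3.4}$$

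Now take any $[x,y]\subset H$ and let $d:=a([x,y])$. If $d<\rho^N$, then $[x,y]$ includes no cell of $\pi_N$. It is then a union of at most two intervals, each within a cell of $\pi_N$, and (3.3) and (3.4) give $|g(y)-g(x)|\le8d$.

Otherwise, let $k\ge0$ be the least integer with $\rho^{k+1}\le d$. Then $k<N$, and either $k=0$ or $d<\rho^k$. So $[x,y]$ is a union of at most two intervals, each within a cell $B$ of $\pi_k$. For each of them the right side of (3.4) is at most $4a(B)\le8\rho^k$. Since $|g_m|\le3\rho^m$,
$$|g(y)-g(x)|\le16\rho^k+\sum_{m>k}6\rho^m\le17\rho^k\le272d.$$
This proves the claim. Let $\mathscr G$ be the set of all these functions $g/272$, with $\mathscr G=\{0\}$ if no cell is selected.

*Step* 3: *The selected cells carry enough weight.* Remove from each cell its right endpoint, unless this is the right endpoint of $H$. For each $m$, the preimages under $q$ of the resulting sets partition $]0,1[$ into intervals $J_B$, $B\in\pi_m$, some of which may be empty or degenerate. Let $p_B:=\lambda(J_B)$. These numbers add over children.

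Put $\phi(p):=\min(p^{1/2},2^{L/2}p)$, and give $B\in\pi_m$ the weight $\rho^m\phi(p_B)$. Let $\Sigma$ be the total weight of all cells and $\Sigma_0$ that of the selected cells. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^k\phi(p_i)\le k^{1/2}\phi\Big(\sum_{i=1}^kp_i\Big).$$
So the total weight of the unselected children of a cell is at most $64^{1/2}\rho=1/2$ times the weight of that cell. As $H$ has weight 1, we get $\Sigma\le1+\Sigma/2+\Sigma_0$, that is,
$$\Sigma\le2+2\Sigma_0.\tag{3.5}$$

Let $n_{jm}$ be the number of $I\in\mathscr D_j$ with $a_I>2\rho^m$. By (3.2), such an $I$ is not included in any $J_B$ with $B\in\pi_m$. Each $J_B$ meets at most two members of $\mathscr D_j$ without including them. Comparing lengths gives
$$2^{-j}n_{jm}\le2\sum_{B\in\pi_m}\min(p_B,2^{-j}).$$
Summing geometric series shows that $\sum_{j\le L}\min(2^{j/2}p,2^{-j/2})\le7\phi(p)$. Therefore
$$\sum_{j\le L}2^{-j/2}n_{jm}\le14\sum_{B\in\pi_m}\phi(p_B).$$
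Since $a_I\le1$, considering the least $m$ with $a_I>2\rho^m$ gives
$$a_I\le2\rho^N+32\sum_{m=1}^N\rho^m1\{a_I>2\rho^m\}.$$
By the choice of $N$ and (3.5), the left side of (3.1) is thus at most
$$1+448\Sigma\le897+896\Sigma_0.\tag{3.6}$$

*Step* 4: *Choice of signs.* Fix a selected cell $B$. Let $\psi:=\psi_B\circ q$ and $p:=p_B$, and let $R$ be the number of $U_1,\dots,U_n$ in $J_B$. Hölder's inequality gives $ER\le(ER^{1/2})^{2/3}(ER^2)^{1/3}$. As $ER=np$ and $ER^2\le np+(np)^2$, it follows that
$$ER^{1/2}\ge np(1+np)^{-1/2}\ge(n/2)^{1/2}\phi(p),$$
where $n\ge2^L$ was used.

Let $e_i$ be independent symmetric signs, independent of the sample. By symmetrization and Khinchin's inequality, since $\psi=1$ on $J_B$,
$$2E|\alpha_n(\psi)|+\int\psi\,d\lambda\ge n^{-1/2}E\Big|\sum_{i=1}^ne_i\psi(U_i)\Big|\ge(3n)^{-1/2}ER^{1/2}\ge\phi(p)/3.$$
Multiply by $3\rho^m$, where $B\in\pi_m$, and sum over the selected cells. The integrals contribute at most $9\sum_{m\ge1}\rho^m<1$. For each sample we can choose $\epsilon_B$ to be the sign of $\alpha_n(\psi_B\circ q)$. Hence
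$$\Sigma_0\le1+6\cdot272\,E\max_{g\in\mathscr G}|\alpha_n(g\circ q)|.$$
With (3.6), this proves the lemma. □

Let $\gamma_P(\mathscr F)$ be the supremum of $E\max_{f\in\mathscr G}|G_P(f)|$ over finite sets $\mathscr G\subset\mathscr F$. It is finite if $\mathscr F$ is $P$-pregaussian, since the supremum of a bounded separable Gaussian process is integrable.

Suppose in Lemma 3.1 that $q=h\circ Q$, where $h\colon\mathbb R\to H$ is nondecreasing, and that $g\circ h\in\mathscr F$ for all $g\in\operatorname{Lip}(a)$. Let $n\to\infty$ in (3.1), using the finite-dimensional central limit theorem and boundedness of second moments, and then let $L\to\infty$. The result is
$$\sum_I|I|^{1/2}a_I\le C\big(a(H)+\gamma_P(\mathscr F)\big).\tag{3.7}$$
Here and below, $\sum_I$ is a sum over all dyadic intervals.

LEMMA 3.2. *Let $\mathscr V$ be a variation class, $\delta>0$, and $\mathscr V_\delta:=\{g\in\mathscr V\colon\operatorname{osc}(g,\mathbb R)\le\delta\}$. For any $P$, any $f\in\mathscr V$ and $n\ge2^L$,*
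$$\sum_{j=0}^L2^{-j/2}\sum_{I\in\mathscr D_j}\min\big(\delta,\operatorname{osc}(f\circ Q,I)\big)\le2C\big(\delta+E^*\|\nu_n\|_{\mathscr V_\delta}\big).$$
*The same bound holds for every $L$ with $\gamma_P(\mathscr V_\delta)$ in place of the expectation.*

PROOF. Choose a finite set $S\subset\mathbb R$, with at least two points, such that
$$\operatorname{osc}(f,S\cap Q(I))\ge\tfrac12\operatorname{osc}(f\circ Q,I)$$
for all dyadic $I$ of level at most $L$. Let $h\colon\mathbb R\to S$ be nondecreasing and equal to the identity on $S$. Let $\tilde f$ be the piecewise linear interpolation of $f|_S$ on $H:=[\min S,\max S]$. Then
$$a([x,y]):=\min\big(\delta,\operatorname{osc}(\tilde f,[x,y])\big)$$
is a gauge with $a(H)\le\delta$. For $q:=h\circ Q$ and $I$ of level at most $L$, we have $a_I\ge\frac12\min(\delta,\operatorname{osc}(f\circ Q,I))$.

Let $g\in\operatorname{Lip}(a)$ and $x_1\le y_1\le\cdots\le x_k\le y_k$. The extreme values of $\tilde f$ on $[h(x_i),h(y_i)]$ are attained at points $x_i'\le y_i'$ of $S$ in that interval. So
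$$|g(h(y_i))-g(h(x_i))|\le|f(y_i')-f(x_i')|,$$
and $x_1'\le y_1'\le\cdots\le y_k'$. By property (i) of a constraint, and since $a\le\delta$, the step function $g\circ h$ is in $\mathscr V_\delta$. Now apply (3.1) and (3.7). □

PROOF OF THEOREM 2.2, CONCLUDED. We may assume $D(K)>0$. The first lower bound is Lemma 3.2 with $\delta=D(K)$.

If no atom has mass above $1/2$, then one of the two lower half-lines $J$ ending at a median, the open one or the closed one, has $1/4\le P(J)\le3/4$. Then $E\nu_n(J)^2\ge3/16$ and $E\nu_n(J)^4\le1$, so $E|\nu_n(J)|\ge(3/16)^{3/2}$ by Hölder's inequality. For $0\le s<D(K)$, the function $s1_J$ is in $\mathscr V$. Thus
$$E^*\|\nu_n\|_{\mathscr V}\ge(3/16)^{3/2}D(K),$$
and the term $D(K)$ can be absorbed by decreasing $c$. □

PROOF OF THEOREM 2.1, CONCLUDED. Assume (b). We have $0\in\mathscr V$, and $\operatorname{Var}_P(g)\le\delta^2$ for $g\in\mathscr V_\delta$. So sample continuity and dominated convergence give $\gamma_P(\mathscr V_\delta)\to0$ as $\delta\downarrow0$. By Lemma 3.2,
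$$\eta(\delta):=\sup_{f\in\mathscr V}\sum_I|I|^{1/2}\min\big(\delta,\operatorname{osc}(f\circ Q,I)\big)$$
is finite and tends to 0 with $\delta$.

Let $N_j(f,\delta)$ be the number of $I\in\mathscr D_j$ with $\operatorname{osc}(f\circ Q,I)>\delta$. Then
$$\sum_{j\ge l}2^{-j/2}A_j(f,P)\le\eta(\delta)+D(K)\sum_{j\ge l}2^{-j/2}N_j(f,\delta).$$
It is enough to show that, for fixed $\delta$, the last sum tends to 0 uniformly in $f$ as $l\to\infty$.

If the constant sequence $(\delta,\dots,\delta)$ of some length $k$ is not in $K$, then $N_j(f,\delta)<k$ for all $j$ and $f$, which suffices.

Otherwise, $\mathscr V$ contains all Borel functions with values in $\{0,\delta\}$. Let $N_j$ be the number of $I\in\mathscr D_j$ on which $Q$ is not constant. Given $L$, take a finite subset $S$ of the range of $Q$ containing two distinct points of $Q(I)$ for each such $I$ of level at most $L$. Since $Q$ is monotone, each of these sets $Q(I)$ contains two consecutive points of $S$. A function equal alternately to 0 and $\delta$ along $S$, and to 0 elsewhere, then shows that
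$$\delta\sum_{j\le L}2^{-j/2}N_j\le\eta(\delta).$$
So $\sum_j2^{-j/2}N_j<\infty$. As $N_j(f,\delta)\le N_j$, condition (c) follows. □

## 4. The variations of Young, Chanturiya and Waterman.

The next three constraints come from Young (1937), Chanturiya (1974) and Waterman (1972), respectively. Let $0<M<\infty$, and let $s_1^*\ge s_2^*\ge\cdots$ be the terms of a sequence $s$ in nonincreasing order.

THEOREM 4.1. *In each of the following cases, $\mathscr V(K)$ has the equivalent properties in Theorem* 2.4 *if and only if the displayed condition holds.*

(a) *$K=\{s\colon\sum_i\Phi(s_i)\le M\}$, where $\Phi$ is convex and strictly increasing on $[0,\infty[$ with $\Phi(0)=0$:*
$$\int_0^1\Phi(u)^{-1/2}\,du<\infty.$$

(b) *$K=\{s\colon s_1^*+\cdots+s_k^*\le v(k)\text{ for all }k\}$, where $v$ is concave and nondecreasing on $[0,\infty[$, $v(0)=0$, and $v(x)=o(x)$ as $x\to\infty$:*
$$\sum_kv(k)k^{-3/2}<\infty.$$

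(c) *$K=\{s\colon\sum_kw_ks_k^*\le M\}$, where $w_1\ge w_2\ge\cdots>0$ and $W_k:=w_1+\cdots+w_k$:*
$$\sum_kW_k^{-2}<\infty.$$

PROOF. Call a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ *admissible* if $(\omega(t_1),\dots,\omega(t_k))\in K$ whenever $t_i\ge0$ and $\sum t_i\le1$. Apply (3.7) with $P=\lambda$, the gauge $\omega(y-x)$ on $[0,1]$, and $h(x):=\min(1,\max(0,x))$. If $\mathscr V(K)$ is $\lambda$-pregaussian, we get for all admissible $\omega$
$$\sum_{j\ge0}2^{j/2}\omega(2^{-j})\le C\big(D(K)+\gamma_\lambda(\mathscr V(K))\big)<\infty.\tag{4.1}$$

In case (a), $\omega(t):=\Phi^{-1}(Mt)$ is admissible. In case (b), $\omega(t):=tv(1/t)$ is concave and nondecreasing, and it is admissible because $\sum_{i\le k}\omega(t_i)\le k\omega(1/k)=v(k)$. In both cases,
$$A_j(f,P)\le2^j\omega(2^{-j}),\qquad f\in\mathscr V(K),$$
by Jensen's inequality in (a) and directly in (b). So convergence of $\sum_j2^{j/2}\omega(2^{-j})$ is necessary and sufficient. In (b) this is the stated condition. In (a) it is equivalent to finiteness of
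$$\int_0^1\omega(t)t^{-3/2}\,dt=2\int_0^{\omega(1)}\big((M/\Phi(u))^{1/2}-1\big)\,du,$$
which is again the stated condition.

*Sufficiency in* (c). Assume $\sum W_k^{-2}<\infty$. For $N\ge1$, let
$$\beta_N^2:=\sum_{k\ge1}W_{\max(k,N)}^{-2},\qquad t_k:=\beta_N^{-2}W_{\max(k,N)}^{-2}.$$
Then $\sum t_k=1$, and $\beta_N\to0$ by dominated convergence. Let $j_k$ be the least integer with $2^{-j_k}\le t_k$. The $j_k$ are nondecreasing, so intervals $I_k$ of lengths $2^{-j_k}$, laid end to end from 0, are disjoint dyadic intervals.

For $f\in\mathscr V(K)$, let $b_j:=2^{-j}A_j(f,\lambda)$, a nonincreasing sequence. Consider the random transformation which reverses each binary digit independently with probability $1/2$. It permutes each $\mathscr D_j$, preserves disjointness, and takes $I_k$ to a uniformly distributed member $I_k'$ of $\mathscr D_{j_k}$. Since always $\sum_kw_k\operatorname{osc}(f,I_k')\le M$, taking expectations gives
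$$\sum_kw_kb_{j_k}\le M.$$
In particular $b_j\to0$, since $W_k\to\infty$. With $d_j:=b_j-b_{j+1}$ and $k(j):=\operatorname{card}\{k\colon t_k\ge2^{-j}\}$, the inequality becomes
$$\sum_{j\ge j_1}d_jW_{k(j)}\le M.$$

For $j\ge j_1$, we have $k(j)\ge N$ and $t_{k(j)+1}<2^{-j}$. So $2W_{k(j)}\ge W_{k(j)+1}>2^{j/2}/\beta_N$. Hence
$$\sum_{j\ge j_1}2^{-j/2}A_j(f,\lambda)=\sum_{j\ge j_1}2^{j/2}\sum_{i\ge j}d_i\le4\sum_{i\ge j_1}2^{i/2}d_i\le8M\beta_N.$$
As $j_1$ does not depend on $f$, this proves condition (d) of Theorem 2.4.

*Necessity in* (c). Given $N$, now let $\beta^2:=\sum_{k\le N}W_k^{-2}$. Put $t_k:=\beta^{-2}W_k^{-2}$ for $k\le N$, and $t_k:=0$ for $k>N$. Let $\omega$ be continuous, with $\omega(0)=0$, slope $1/w_k$ on $]t_{k+1},t_k[$ for $k\le N$, and slope 0 on $]t_1,1[$. Then $\omega$ is concave, and for all $k\ge1$ and $0\le u\le1$,
$$w_k\omega(u)\le w_k\omega(t_k)+u-t_k.$$
Summing, we find that for any $u_k\ge0$ with $\sum u_k\le1$,
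$$\sum_kw_k\omega(u_k)\le m:=\sum_{k\le N}w_k\omega(t_k).$$
So $M\omega/m$ is admissible.

If $t_k>u>0$, then $W_k<\beta^{-1}u^{-1/2}$. Therefore
$$m=\int_0^1\Big(\sum_{k\colon t_k>u}w_k\Big)\omega'(u)\,du\le\beta^{-1}\int_0^1u^{-1/2}\omega'(u)\,du\le\beta^{-1}\sum_{j\ge0}2^{(j+1)/2}\omega(2^{-j}).$$
By (4.1) for $M\omega/m$, the numbers $\beta$ are bounded independently of $N$. □

EXAMPLE 4.2. In (c), let $w_k:=k^{-1/2}(2+\log k)^\kappa$, where $0\le\kappa\le1$. Then $W_k\sim2k^{1/2}(\log k)^\kappa$, so $\mathscr V(K)$ is a dominated uniform Donsker class exactly when $\kappa>1/2$.

The class contains all functions which are constant on each of $k$ equal subintervals of $[0,1]$, take the values 0 and $M/W_k$, and are continued without further jumps outside $[0,1]$. By the Varshamov–Gilbert bound, for some $c'>0$ and all large $k$, at least $e^{c'k}$ of them are at mutual $L^2(\lambda)$ distances at least $c'/W_k$. Since
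$$\sum_j2^{j/2}\big(W_{2^j}^{-1}-W_{2^{j+1}}^{-1}\big)=\infty,$$
the integral of the square root of the $L^2(\lambda)$ metric entropy diverges, even for a uniformly bounded subclass. So for $1/2<\kappa\le1$, neither Pollard's condition nor the bracketing condition of Ossiander (1987) holds. Other universal Donsker classes which fail Pollard's condition were given by Dudley (1987).

## 5. Individual laws and orthogonal series.

By Theorem 4.1(a), $\mathscr F_{p,M}$ is not a universal Donsker class for $p\ge2$. The laws for which it is a Donsker class can be described without reference to functions. Let
$$T_P:=\,]0,1[\ \setminus\bigcup_{x\in\mathbb R}\,]F(x-),F(x)[,\qquad\Gamma_p(P):=\sup_\mu\sum_I|I|^{1/2}\mu(I)^{1/p},$$
where $\mu$ ranges over the measures on $T_P$ of total mass at most 1.

THEOREM 5.1. *Let $1<p<\infty$ and $0<M<\infty$. For any law $P$ on $\mathbb R$, the class $\mathscr F_{p,M}$ is $P$-Donsker if and only if $\Gamma_p(P)<\infty$.*

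PROOF. By scaling, let $M=1$. Suppose $\Gamma_p(P)<\infty$. Then the series defining it converges uniformly in $\mu$. For otherwise there would be $\eta>0$, measures $\mu_1,\mu_2,\dots$ and disjoint finite sets of levels, the $i$th of which contributes at least $\eta$ to the series for $\mu_i$. The average of $\mu_1,\dots,\mu_k$ would then give $\Gamma_p(P)\ge\eta k^{1-1/p}$ for every $k$, a contradiction.

For $f\in\mathscr F_{p,1}$, let $V(u)$ be the supremum of the sums of $p$th powers of absolute increments of $f\circ Q$ over nonoverlapping intervals in $]0,u]$. Then $V$ is nondecreasing, has values in $[0,1]$, and is constant on each $]F(x-),F(x)[$. So its Stieltjes measure $\mu$ is carried by $T_P$. Also,
$$|f(Q(v))-f(Q(u))|^p\le V(v)-V(u),\qquad u<v,$$
so $\operatorname{osc}(f\circ Q,I)\le\mu(I)^{1/p}$. Thus condition (c) of Theorem 2.1 holds.

Conversely, given $\mu$ on $T_P$ of mass at most 1, let $h(x):=\mu(]0,F(x)[)$. For $x=Q(u)$, we have $F(x-)\le u\le F(x)$, so
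$$\mu(]0,u[)\le h(Q(u))\le\mu(]0,u]).$$
Take the gauge $a([x,y]):=(y-x)^{1/p}$ on $[0,1]$ and $q:=h\circ Q$. Then $a_I=\mu(I)^{1/p}$, and $g\circ h\in\mathscr F_{p,1}$ for every $g\in\operatorname{Lip}(a)$. By (3.7),
$$\Gamma_p(P)\le C\big(1+\gamma_P(\mathscr F_{p,1})\big),$$
which is finite if the class is $P$-Donsker. □

For $p=2$, this condition has appeared in another subject. Let $p_i>0$ with $\sum_{i\ge1}p_i=1$, and let
$$T:=\{0,1\}\cup\{p_1+\cdots+p_k\colon k\ge1\}.$$
Paszkiewicz (2010) proved that $\sum p_i^{1/2}\xi_i$ converges almost surely for every orthonormal sequence $(\xi_i)$ if and only if there is a probability measure $m$ on $T$ with
$$\sup_{t\in T}\int_0^1m([t-r^2,t+r^2])^{-1/2}\,dr<\infty.\tag{5.1}$$
See also Bednorz (2011), where the statement is given for the reflected set $1-T$, and Bednorz (2013).

COROLLARY 5.2. *Let $P=\sum_{i\ge1}p_i\delta_i$ with all $p_i>0$, and let $0<M<\infty$. Then $\mathscr F_{2,M}$ is $P$-Donsker if and only if $\sum_ip_i^{1/2}\xi_i$ converges almost surely for every orthonormal sequence $(\xi_i)$.*

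PROOF. We need to show that (5.1) is equivalent to $\Gamma_2(P)<\infty$. This is essentially known [see the treatment of orthogonal series in Talagrand (2014)], but a short proof will be included. It uses a convexity argument of Fernique.

Here $T=T_P\cup\{0,1\}$. Condition (5.1) is equivalent to the existence of $b<\infty$ with
$$\sum_{j\ge0}2^{-j/2}m([t-2^{-j},t+2^{-j}])^{-1/2}\le b,\qquad t\in T.\tag{5.2}$$
For a law $\mu$ on $T$, let $\Psi(\mu):=\sum_J|J|^{1/2}\mu(J)^{1/2}$, where $J$ runs over the half-open intervals $[k2^{-j},(k+1)2^{-j}[$, $j\ge0$, $k\in\mathbb Z$. A dyadic rational in $]0,1[$ is the midpoint of exactly one open dyadic interval, and is the left endpoint of one $J$ at each finer level. Separating the left endpoints, including 0 and 1, therefore gives
$$\Gamma_2(P)\le\sup_\mu\Psi(\mu)\le4\Gamma_2(P)+7.$$

Suppose $\Psi\le b$. For a finite set $T'\subset T$, let $m'$ maximize $\Psi$ among laws on $T'$. It charges every point of $T'$, since the square root has infinite slope at 0. For $t\in T'$, differentiating $\Psi((1-s)m'+s\delta_t)$ at $s=0$ gives
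$$\sum_{J\ni t}|J|^{1/2}m'(J)^{-1/2}\le\Psi(m')\le b.$$
So (5.2) holds for $m'$ at points of $T'$. Let $T'$ increase to $T$, and let $m$ be a weak subsequential limit on the compact set $T$. The portmanteau theorem for closed sets and Fatou's lemma give (5.2).

Conversely, assume (5.2). Let $J^*$ be the union of $J$ and its two neighbors of the same length. For any law $\mu$ on $T$, integrating (5.2) gives
$$\sum_{J\colon\mu(J)>0}|J|^{1/2}\mu(J)m(J^*)^{-1/2}\le b.$$
Let $\Psi_L$ be the part of $\Psi$ coming from levels at most $L$. By the Cauchy–Schwarz inequality,
$$\Psi_L(\mu)^2\le b\sum_{|J|\ge2^{-L}}|J|^{1/2}m(J^*)^{1/2}\le3b\,\Psi_L(m).$$
Taking $\mu=m$ gives $\Psi_L(m)\le3b$. Hence $\Psi_L(\mu)\le3b$ for all $\mu$ and $L$. □

For example, by the Rademacher–Menshov theorem, $\mathscr F_{2,M}$ is a Donsker class for such a law whenever $\sum_ip_i(\log i)^2<\infty$.

## REFERENCES

BEDNORZ, W. (2011). On the convergence of orthogonal series. *C. R. Math. Acad. Sci. Paris* **349** 455–458.

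BEDNORZ, W. (2013). The complete characterization of a.s. convergence of orthogonal series. *Ann. Probab.* **41** 1055–1071.

CHANTURIYA, Z. A. (1974). The modulus of variation of a function and its application in the theory of Fourier series. *Soviet Math. Dokl.* **15** 67–71.

COHEN, A., DAHMEN, W., DAUBECHIES, I. and DEVORE, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.* **11** 192–226.

DUDLEY, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* **61** 355–368.

DUDLEY, R. M. (1987). Universal Donsker classes and metric entropy. *Ann. Probab.* **15** 1306–1326.

DUDLEY, R. M. (1992). Fréchet differentiability, $p$-variation and uniform Donsker classes. *Ann. Probab.* **20** 1968–1982.

DUDLEY, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge Univ. Press.

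DUDLEY, R. M. and NORVAIŠA, R. (2011). *Concrete Functional Calculus.* Springer, New York.

FREEMAN, D. M. and GARTLAND, C. (2022). Lipschitz functions on quasiconformal trees. arXiv:2204.05464.

GINÉ, E. and ZINN, J. (1986). Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14** 1329–1338.

HERRON, D. A. and MEYER, D. (2012). Quasicircles and bounded turning circles modulo bi-Lipschitz maps. *Rev. Mat. Iberoam.* **28** 603–630.

HUANG, Y.-C. and DUDLEY, R. M. (2001). Speed of convergence of classical empirical processes in $p$-variation norm. *Ann. Probab.* **29** 1625–1636.

ŁOCHOWSKI, R. M. (2014). Integration of rough paths – the truncated variation approach. arXiv:1409.3757.

NICKL, R. (2006). Empirical and Gaussian processes on Besov classes. arXiv:math/0612706.

OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

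PASZKIEWICZ, A. (2010). A complete characterization of coefficients of a.e. convergent orthogonal series and majorizing measures. *Invent. Math.* **180** 55–110.

PISIER, G. and XU, Q. (1987). Random series in the real interpolation spaces between the spaces $v_p$. *Lecture Notes in Math.* **1267** 185–209. Springer, New York.

POLLARD, D. (1982). A central limit theorem for empirical processes. *J. Austral. Math. Soc. Ser. A* **33** 235–248.

QIAN, J. (1998). The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.* **26** 1370–1383.

SCHRAMM, M. (1985). Functions of $\Phi$-bounded variation and Riemann–Stieltjes integration. *Trans. Amer. Math. Soc.* **287** 49–63.

TALAGRAND, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer, Heidelberg.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

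WATERMAN, D. (1972). On convergence of Fourier series of functions of generalized bounded variation. *Studia Math.* **44** 107–117.

YOUNG, L. C. (1937). Sur une généralisation de la notion de variation de puissance $p$-ième bornée au sens de M. Wiener, et sur la convergence des séries de Fourier. *C. R. Acad. Sci. Paris* **204** 470–472.
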